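\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Fid}{Fid}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Cryptographic Hardness of Learning\\ Local Hamiltonian Evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

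\begin{document}
\maketitle

\begin{abstract}
A Hamiltonian $H$ of constant locality can be learned from $e^{-iHt}$ in polynomial time if the learner controls $t$ finely. We ask what can be learned when all durations are multiples of a fixed clock tick $\tau$, and the goal is only to reproduce the unitary $e^{-iH\tau}$.

We show that an efficient learner may be unable to get any useful approximation. Assuming quantum-secure pseudorandom functions in $\mathsf{NC}^1$, no polynomial-time quantum algorithm reaches non-negligible fidelity with $e^{-iH\tau}$, even with controlled and reversed evolution. Polynomially many queries suffice for fidelity $0.99$, so the obstacle is computational. With coefficients bounded by $1$, hardness holds for $7$-local Hamiltonians on $n$ qubits when $\tau\ge n^{\delta}$, for quartic fermionic Hamiltonians when $\tau\ge n^{-1+\delta}$, and for Hamiltonians with $M$ Pauli terms when $\tau\ge M^{-1/2+\delta}$. For learning in diamond distance we prove unconditional exponential query lower bounds, which for $M$ terms start at $\tau=M^{-1+\delta}$. Both exponents of $M$ are optimal.

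The proofs compile any Boolean formula $f$ into a time-independent local Hamiltonian whose evolution for one tick is, up to negligible error on the \emph{entire} Hilbert space, a phase oracle for $f$. The main ingredient is a banded matrix containing a long cycle, whose eigenvalues are even integers and become nearly odd integers when one edge of the cycle changes sign.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

This paper is about learning the dynamics of an unknown quantum system by running it. The system has a time-independent Hamiltonian
\[
H=\sum_{P\in\mathcal P}\alpha_P P,\qquad |\alpha_P|\le 1,
\]
where $\mathcal P$ is a known set of $n$-qubit Pauli matrices, such as all those of weight at most $k$. The learner applies $e^{-iHt}$ to states of its choice and performs any quantum operations in between. If it can choose $t$ freely, it can recover $H$ in time polynomial in $n$ and $|\mathcal P|$ \cite{SMDWB24,Caro24}, and much faster under further assumptions \cite{HTFS23,HKT24,BLMT24}.

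Fine control of $t$ is a demanding requirement, and several works try to remove it \cite{BLMT24,SLO26,CCH26}. Chen, Li and Slote \cite{CLS25} showed that learners with realistic time resolution need total evolution time $n^{\Omega(k)}$. They also studied \emph{effective Hamiltonian learning}, where the learner need only approximate the evolution, and proved an $n^{\Omega(k)}$ query bound for it. These bounds are polynomial in the number of parameters, as they must be in a model that admits polynomial-time algorithms.

We ask whether limited time resolution can make learning intractable. Consider a learner driven by a clock, so that every duration is an integer multiple of a tick $\tau$. The coefficients of $H$ need not be identifiable in this model, since $e^{-iH\tau}$ has many logarithms. Effective learning has no such ambiguity, and in average-case distance it needs only polynomially many queries for any $\tau\le\poly(n)$. The question is therefore computational:
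\begin{center}
\emph{Given black-box access to $U=e^{-iH\tau}$ for a local $H$, can one learn $U$ in polynomial time?}
\end{center}
There is a good reason to hope so. Since $U$ commutes with $H$, one can search for $H$ among the local conserved quantities of $U$ by linear algebra. This recovers broad classes of random local Hamiltonians, up to scale, from a single long evolution time \cite{CCH26}. Energy conservation also shows that evolutions of constant locality are never pseudorandom unitaries \cite{CSMHB25}.

\subsection{Our Results}

\paragraph{Computational hardness.}
Our main theorem answers the question in the negative. It assumes quantum-secure pseudorandom functions with formulas of logarithmic depth, which exist if Learning With Errors (LWE) is subexponentially hard.

\begin{theorem}[informal, see Theorem~\ref{thm:crypto}]\label{thm:crypto-informal}
Fix $\delta>0$. Under this assumption, no polynomial-time quantum algorithm with clocked access to $H$ outputs a circuit that has non-negligible fidelity with $e^{-iH\tau}$, in any of the following settings:
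\begin{enumerate}[(i)]
\item $H$ is $7$-local, $\norm H\le1$, and $\tau\ge n^\delta$;
\item $H$ is a number-conserving quartic Hamiltonian on $n$ fermionic modes with coefficients at most $1$, and $\tau\ge n^{-1+\delta}$;
\item $H$ has $M=n^{\Theta(1)}$ known Pauli terms with coefficients at most $1$, and $\tau\ge M^{-1/2+\delta}$.
\end{enumerate}
Under subexponential LWE the running time must be $n^{\Omega(\log n)}$.
\end{theorem}

To our knowledge, this is the first superpolynomial computational lower bound for learning the evolution of a time-independent Hamiltonian of constant locality, against a quantum learner with access to every qubit.

\medskip\noindent\textit{The parameters.}
Cases (ii) and (iii) include constant $\tau$. The exponent in (iii) is optimal, because for $\tau=o(M^{-1/2})$ the identity has fidelity $1-o(1)$. In all three cases polynomially many queries give fidelity $0.99$ when $\tau\le\poly(n)$ (Proposition~\ref{prop:statistical}). Effective Hamiltonian learning thus has a gap between its statistical and computational complexity.

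\medskip\noindent\textit{The model.}
The learner may use ancillas, mid-circuit measurements, controlled evolution and time reversal. Its only restriction is the clock, and the hard Hamiltonians are tuned to that clock. Theorem~\ref{thm:crypto-informal} makes no claim about typical Hamiltonians, or about learners that may use every real duration above a threshold.

\paragraph{Unconditional exponential lower bounds.}
In \cite{CLS25}, effective learning is measured in diamond distance. For that version we need no assumption.

\begin{theorem}[informal, see Theorem~\ref{thm:diamond}]\label{thm:diamond-informal}
There is $c>0$ such that learning $e^{-iH\tau}$ to constant diamond distance from clocked access requires
\[
\exp\Big(\Omega\big(\min\{\sqrt n,\,(2^k\tau)^c\}\big)\Big)
\]
queries for $k$-local Hamiltonians with $7\le k\le n/2$, however many ticks a query lasts. For Hamiltonians with $M$ known terms and $\tau\ge M^{-1+\delta}$, where $M$ is a large enough polynomial in $n$, it requires $\Omega(\sqrt{2^n/M})$ queries.
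\end{theorem}

For constant $\tau$ the first bound exceeds $n^{O(k)}$ throughout the range $C\log\log n\le k\le n^{1/3}$. The second locates a threshold: at $\tau=1/(4M)$ the same task takes polynomial time (Proposition~\ref{prop:nyquist}).

\paragraph{One tick can be any phase oracle.}
Both theorems follow from an unconditional construction.

\begin{theorem}[informal, see Theorem~\ref{thm:compile}]\label{thm:compile-informal}
Let $f:\{0,1\}^\ell\to\{0,1\}$ have a formula of depth $O(\log \ell)$. There is a $7$-local Hamiltonian $H_f$ of norm $\poly(\ell)$ on $\poly(\ell)$ qubits such that $e^{-i\pi H_f}$ is within $\ell^{-\Omega(\log\ell)}$, in operator norm, of
\[
\ket{x,y}\longmapsto(-1)^{f(x)|y|}\ket{x,y}.
\]
\end{theorem}

Here $|y|$ is the Hamming weight of $y$, and there is no promise on the state of any qubit. The coefficients of $H_f$ spell out a program for $f$, yet its clocked dynamics give only black-box access to $f$.

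\subsection{Our Techniques}

\paragraph{Why the usual clock construction does not suffice.}
Feynman's Hamiltonian \cite{Fey86}, with the couplings of \cite{CDEL04}, runs a given circuit exactly in a fixed time, provided that its program counter and ancillas are initialized properly. Our learner need not initialize them properly. It can start the counter near the middle of the circuit, where the evolution applies only a few gates, and read the circuit off one gate at a time. It can also prepare states in which the counter is meaningless. We must control the evolution on all of these states.

\paragraph{Hiding a program in a gauge field.}
A form of Barrington's theorem writes $(-1)^{f(x)}I$ as a product $g_N\cdots g_1$ of $2\times2$ unitaries, each depending on one bit of $x$. Put these unitaries on the edges of a cycle, and let a particle with two internal states hop around it. A change of basis at each site removes the individual $g_j$ and leaves only their product, a sign on one edge. This change of basis depends on the whole program. It drops out of the evolution if the evolution is a scalar for both signs. That leads to the following object.

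\begin{definition}[Resonant ring]\label{def:ring}
A \emph{ring} of length $N$ and size $D>2N$ is a real symmetric $D\times D$ matrix $h$ such that
\[
h_{ab}=0\ \text{ if }|a-b|>2,\qquad h_{a,a+1}=0\ \text{ if }2\le a\le 2N-1.
\]
Write $h^+=h$, and let $h^-$ be $h$ with $h_{12}$ and $h_{21}$ negated. The ring is \emph{$\eps$-resonant} if every eigenvalue of $h^+$ is an even integer and every eigenvalue of $h^-$ is within $\eps$ of an odd integer.
\end{definition}

The sites $2N-1,\dots,3,1,2,4,\dots,2N$ form a path folded in half, and the remaining sites join its ends. A resonant ring satisfies $e^{-i\pi h^\pm}\approx\pm I$. To handle every state of a qubit register, we treat the sites as free fermionic modes. Each particle then picks up the same sign. Because the matrix is banded, the Jordan--Wigner strings have constant length.

\paragraph{Constructing resonant rings.}
A closed walk must be long to detect the sign, so the spectra of $h^+$ and $h^-$ share their first $2N$ power sums. For exactly even and exactly odd spectra this forces $D$ to be exponential in $N$ (Proposition~\ref{prop:barrier}). Inverse-polynomial $\eps$ is also useless, since an efficient learner could detect the error. We achieve negligible $\eps$ with polynomial $D$.

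We start from Prouhet-type sets of even and odd integers that share only logarithmically many power sums \cite{Pro51}, and place copies of them near the Chebyshev nodes of a much longer interval. We realize the two resulting spectra by arrowhead matrices with the same diagonal. A contour integral shows that the weights of these matrices nearly agree against every polynomial of degree $2N$, and a negligible correction makes them agree exactly. The Lanczos process turns this agreement into a long path.

\subsection{Related Work}

The closest lower bounds are those of \cite{CLS25}. They allow arbitrary real durations and are polynomial in the number of terms, so they are formally incomparable with ours. For Hamiltonians of bounded local strength, efficient algorithms exist at constant time resolution \cite{HKT24,BLMT24}. Shin, Lee and Oh \cite{SLO26} learn sparse Hamiltonians when every real duration above a minimum is available. Cedillo Vayson de Pradenne, Cotler and Huang \cite{CCH26} treat a single long duration, for random Hamiltonians and a random time. They note that the coefficients are not identifiable in the worst case. Theorem~\ref{thm:crypto-informal} shows that the worst case remains hard when one asks only for the unitary.

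Cui, Schuster, Mao, Huang and Brand\~ao \cite{CSMHB25} obtain pseudorandom unitaries, and hence hardness of learning, from Hamiltonians of locality $\omega(\log n)$, a class with superpolynomially many Pauli terms. They prove that constant locality cannot give pseudorandom unitaries. We avoid this obstruction by imitating a random \emph{diagonal} unitary, whose local conserved quantities reveal nothing about the key. For circuits of bounded gate count, Zhao et al.\ \cite{ZLK24} proved both cryptographic hardness and exponential query bounds in diamond distance. Our theorems are the analogues for a single time-independent local generator.

Several of our tools are classical. The one-qubit form of Barrington's theorem \cite{Bar89} goes back to Ablayev, Moore and Pollett \cite{AMP02}. Janzing and Wocjan \cite{JW07} used a cyclic program counter whose spectrum is periodic or antiperiodic according to the output. Computation with an uninitialized workspace is the subject of \cite{BCKLS14}. Arrowhead inverse eigenvalue problems and banded Lanczos reduction are covered in \cite{BG87,Ruhe79}. The final steps of our lower bounds are the standard arguments from pseudorandomness \cite{Kha93} and from search \cite{BBBV97}. The new ingredients are the resonant ring and its use to control an evolution on the whole Hilbert space.

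\subsection{Outlook}

Three questions remain open. First, for qubits with constant $k$ our lower bounds need a growing $\tau$. Is there a constant $\tau_k>0$ at which all $k$-local Hamiltonians with bounded coefficients are efficiently learnable? Theorem~\ref{thm:crypto-informal}(ii) rules this out for fermions. Second, each input qubit of our construction interacts with many sites of a chain. We do not know whether computational hardness persists on a lattice. Third, Proposition~\ref{prop:barrier} shows that rings of polynomial size cannot improve on the error $n^{-\Theta(\log n)}$. Is there a quasipolynomial-time learner for fidelity, or does an interacting construction give exponential hardness?

\section{Preliminaries}

\paragraph{Notation.}
For matrices, $\norm\cdot$ is the operator norm, and $\norm\cdot_\diamond$ is the diamond norm on maps. We write $\log$ for the base-two logarithm. Formulas use binary AND gates and NOT gates, their leaves are variables or constants, and their depth counts AND gates only.

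We identify $n$ fermionic modes with $n$ qubits through $c_p=Z_1\cdots Z_{p-1}(\ket0\bra1)_p$. The operator $c_p^\dagger c_q$ acts only on the qubits from $p$ to $q$. A \emph{quartic} Hamiltonian has the form
\[
\sum_{p,q}t_{pq}\,c_p^\dagger c_q+\sum_{p,q,p',q'}v_{pqp'q'}\,c_p^\dagger c_{p'}^\dagger c_{q'}c_q ,
\]
and its coefficients are the numbers $t_{pq}$ and $v_{pqp'q'}$. For Hermitian $h$, the operator $\sum h_{pq}c_p^\dagger c_q$ preserves Hamming weight. Its eigenvalues in weight $j$ are sums of $j$ eigenvalues of $h$.

\subsection{Access model}

\begin{definition}[Clocked access]
An algorithm with \emph{clocked access} to $H$ at tick $\tau$ interleaves $H$-independent quantum operations with queries to
\[
\mathcal O_H=\sum_{j\in\Z}\proj j\otimes e^{-iHj\tau}.
\]
A \emph{learner of size $S$} is a quantum circuit with at most $S$ wires and gates. Each gate comes from a fixed finite universal set or is a controlled $e^{\pm iH\tau}$.
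\end{definition}

By deferring measurements, the first notion includes every learning tree of \cite{CLS25} whose durations lie in $\tau\Z$. The second charges for each tick and each gate.

\subsection{Formal problem statements}

For an $n$-qubit unitary $U$, let $\ket{\Phi_U}=2^{-n/2}\sum_zU\ket z\otimes\ket z$. The \emph{fidelity} of a channel $\mathcal V$ with $U$ is
\[
\Fid(\mathcal V,U)=\bra{\Phi_U}(\mathcal V\otimes\mathrm{id})(\proj{\Phi_I})\ket{\Phi_U}.
\]
If $\mathcal V$ is conjugation by a unitary $V$, this equals $|\tr V^\dagger U|^2/4^n$.

\begin{definition}[Effective learning]
The algorithm has clocked access to $H$ and outputs a classical description of a channel $\mathcal V$. For \emph{learning in fidelity}, it tries to maximize $\Fid(\mathcal V,e^{-iH\tau})$. For \emph{learning in diamond distance}, it must achieve $\norm{\mathcal V-e^{-iH\tau}(\cdot)e^{iH\tau}}_\diamond\le1/2$ with probability at least $2/3$. A learner of size $S$ describes $\mathcal V$ by a quantum circuit, which may use ancillas.
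\end{definition}

\subsection{Pseudorandom functions}

\begin{assumption}\label{ass:prf}
There is a keyed family $F_s:\{0,1\}^{\ell}\times\{0,1\}^{\ell}\to\{0,1\}$ with security parameter $\lambda$, where $\ell\le\lambda$ and $\ell=\omega(\log\lambda)$, such that:
\begin{enumerate}[(a)]
\item every $F_s$ has a formula of depth $O(\log\lambda)$;
\item quantum circuits of size $\poly(\lambda)$, querying in superposition, have negligible advantage in distinguishing $F_s$ with a random key from a uniformly random function.
\end{enumerate}
The \emph{strong form} also asks that $\ell\ge\log^2\lambda$, and that circuits of size $\lambda^{\log\lambda}$ have advantage at most $\lambda^{-\log\lambda}$.
\end{assumption}

Both forms have a standard instantiation. From LWE in dimension $\kappa$, Banerjee, Peikert and Rosen \cite{BPR12} build pseudorandom functions of depth $O(\log^2\kappa)$, and Zhandry \cite{Zha12} proves security against superposition queries. Suppose that for some $c>0$, LWE with modulus-to-noise ratio $2^{\kappa^c}$ has quantum security $2^{\kappa^c}$. Taking $\kappa=2^{\sqrt{\log\lambda}}$ then gives depth $O(\log\lambda)$ and security $2^{\kappa^{\Omega(1)}}$, which exceeds $\lambda^{\log\lambda}$.

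\subsection{Polynomial inequalities}

\begin{fact}[Markov and Bernstein, see \cite{BE95}]\label{fact:markov}
Let $p$ be a real polynomial of degree at most $q$, and let $\norm p=\max_{[-\Lambda,\Lambda]}|p|$. Then $\norm{p'}\le q^2\norm p/\Lambda$, and $|\frac{d}{d\theta}p(\Lambda\cos\theta)|\le q\norm p$ for all real $\theta$.
\end{fact}

\section{Reducing phase oracles to resonant rings}

This section proves the formal version of Theorem~\ref{thm:compile-informal}.

\begin{theorem}\label{thm:compile}
Let $f:\{0,1\}^\ell\to\{0,1\}$ have a formula of depth at most $d$. Let $r\ge4$ be an integer and $K=2^{2d+r+5}$. There is a power of two $D\le K/2$, depending only on $d$ and $r$, for which the following Hamiltonians exist.
\begin{enumerate}[(a)]
\item A $7$-local $H_f$ on $\ell+2D$ qubits with $\norm{H_f}\le K^{14}$ and
\[
\Big\|e^{-i\pi H_f}-\sum_{x,y}(-1)^{f(x)|y|}\proj{x,y}\Big\|\le\pi K^{1-r}.
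\]
It is also a quartic fermionic Hamiltonian with coefficients of modulus at most $2K^{13}$.
\item An $H_f'$ on $\ell+\log(2D)$ qubits with $\|H_f'\|\le K^{13}$ and
\[
\Big\|e^{-i\pi H'_f}-\sum_x(-1)^{f(x)}\proj x\otimes I\Big\|\le\pi K^{-r}.
\]
It is supported on the at most $(\ell+1)K^2$ Paulis whose first $\ell$ factors form one of $I,Z_1,\dots,Z_\ell$.
\end{enumerate}
Both Hamiltonians commute with every $\proj x\otimes I$. On each block with $f(x)=0$, both evolutions equal the identity exactly.
\end{theorem}

The proof uses the following theorem, which is proved in Section~\ref{sec:rings}.

\begin{theorem}\label{thm:ring}
Let $N\ge2$ and $r\ge4$ be integers, and let $K=2^{r+4}N$. There is a $K^{-r}$-resonant ring of length $N$ with $\norm{h^\pm}\le K^{13}$, whose size is a power of two $D\le K/2$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:compile}}

We need Barrington's theorem with a scalar output.

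\begin{lemma}\label{lem:barrington}
If $f$ has a formula of depth at most $d$, there are $N=2\cdot4^d$ matrices $g_j(x)\in SU(2)$, each depending on at most one bit of $x$, such that $g_N(x)\cdots g_1(x)=(-1)^{f(x)}I$.
\end{lemma}

\begin{proof}
The traceless elements of $SU(2)$ form one conjugacy class $\mathcal C$. Each $c\in\mathcal C$ has $c^2=-I$, so $c^{-1}=-c\in\mathcal C$. For $a=iZ$ and $b=i(Z+X)/\sqrt2$ we have $ab=-(I+iY)/\sqrt2$, and hence
\[
aba^{-1}b^{-1}=(ab)^2=iY\in\mathcal C.
\]
We show by induction on the formula that for every $c\in\mathcal C$, some sequence of at most $4^d$ such matrices has product $c^{f(x)}$. A leaf needs one matrix. For a negation, take a sequence with product $(c^{-1})^{f}$ and multiply its leftmost matrix on the left by $c$. For $f_1\wedge f_2$, concatenate four sequences to obtain $a^{f_1}b^{f_2}a^{-f_1}b^{-f_2}=(iY)^{f_1f_2}$. Then conjugate every matrix by an element that takes $iY$ to $c$.

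Finally, repeat the sequence twice and pad it with identities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compile} given Theorem~\ref{thm:ring}]
Take $g_1,\dots,g_N$ from Lemma~\ref{lem:barrington} and the ring $h$ from Theorem~\ref{thm:ring}. The two definitions of $K$ agree.

Define a Hermitian matrix $h_f(x)$ on $\C^D\otimes\C^2$ by its $2\times2$ blocks. For $1\le j\le N$, block $(2j+1,2j-1)$ is $h_{2j+1,2j-1}\,g_j(x)$, and block $(2j-1,2j+1)$ is its adjoint. Every other block $(a,b)$ is $h_{ab}I$. Order the $2D$ coordinates site by site. Then entry $(p,q)$ of $h_f(x)$ vanishes when $|p-q|>5$, and every entry depends on at most one bit of $x$.

Let $G=\bigoplus_aG_a$, where $G_{2j-1}=g_N(x)\cdots g_j(x)$ for $1\le j\le N$ and $G_a=I$ otherwise. By Definition~\ref{def:ring}, the only edges that meet the sites $1,3,\dots,2N-1$ are $\{1,2\}$ and the edges carrying the $g_j$. On these edges,
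\[
G_{2j+1}\,g_j(x)\,G_{2j-1}^\dagger=I,\qquad G_1G_2^\dagger=(-1)^{f(x)}I.
\]
Therefore
\begin{equation}\label{eq:gauge}
G\,h_f(x)\,G^\dagger=\begin{cases}h^+\otimes I&\text{if }f(x)=0,\\ h^-\otimes I&\text{if }f(x)=1.\end{cases}
\end{equation}

For (b), let $H_f'=\sum_x\proj x\otimes h_f(x)$. Since $h_f(x)$ is an affine function of $x$, the Pauli support is as stated. The other claims follow from \eqref{eq:gauge} and resonance.

For (a), let
\[
H_f=\sum_x\proj x\otimes\sum_{p,q=1}^{2D}h_f(x)_{pq}\,c_p^\dagger c_q .
\]
The term for $(p,q)$ acts on at most one input qubit and six others, so $H_f$ is $7$-local. Its coefficient has the form $t+vx_i$ with $|t|,|v|\le2K^{13}$, and $x_i$ is the occupation number of the $i$th input mode. So $H_f$ is quartic.

Fix $x$ and a weight $|y|=j\le 2D\le K$. On this invariant subspace, every eigenvalue of $H_f$ is a sum of $j$ eigenvalues of $h_f(x)$, so it has modulus at most $K^{14}$. If $f(x)=0$ it is an even integer. If $f(x)=1$ it is within $K^{1-r}$ of an integer with the parity of $j$. This proves (a).
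\end{proof}

We have not optimized the locality. On larger sites it can be lowered to two: insert an identity after each $g_j$, and merge every four consecutive ring sites into one qudit of dimension $256$. Every edge that depends on $x$ then lies inside a qudit.

\section{Rings with even and nearly odd spectra}\label{sec:rings}

We now prove Theorem~\ref{thm:ring}. Let $L$ be the power of two with $8N\le L<16N$, and set
\[
D=2^{r-1}L,\qquad W=3^r,\qquad \Delta=K^{11},\qquad \Lambda=4N^2\Delta .
\]
Then $K\ge512$, $64N\le D\le K/2$, $W\le K^2$ and $\Lambda+1\le K^{13}$. For a polynomial $p$, write $\norm p=\max_{[-\Lambda,\Lambda]}|p|$.

\subsection{Two spectra with a common interlacing}

Consider the Chebyshev nodes $t_l=\Lambda\cos\frac{(2l-1)\pi}{2L}$ for $1\le l\le L$. They are at least $4\Lambda/L^2$ apart, and at least $\Lambda/(2L^2)\ge\Delta/128>W$ from $\pm\Lambda$. Let $\tilde t_l$ be a multiple of $6$ nearest to $t_l$. For $T\subseteq\{0,\dots,r-1\}$ let $\sigma_T=\sum_{i\in T}3^i$, and define
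\[
E=\{\tilde t_l+\sigma_T:\ 1\le l\le L,\ |T|\text{ even}\},\qquad
O=\{\tilde t_l+\sigma_T:\ 1\le l\le L,\ |T|\text{ odd}\}.
\]
The set $E$ consists of $D$ even integers, and $O$ consists of $D$ odd integers. Since $\sum_T(-1)^{|T|}e^{\sigma_Tz}=\prod_i(1-e^{3^iz})$ vanishes to order $r$ at zero,
\begin{equation}\label{eq:prouhet}
\sum_T(-1)^{|T|}\sigma_T^{\,j}=0\qquad(0\le j<r).
\end{equation}
In particular, $E$ and $O$ have the same sum.

List the numbers $\tilde t_l+\sigma_T$ with $0\notin T$ as $b_1<\dots<b_D$. They are distinct multiples of $3$. Each pair $\{b_i,b_i+1\}$ contains one element of $E$ and one of $O$. Hence the points
\[
\mu_i=b_i+2\qquad(1\le i<D)
\]
strictly interlace both $E$ and $O$. All points built from the node $t_l$ lie within $W$ of it. In particular they lie in $[-\Lambda,\Lambda]$, and every $t_l$ is within $W$ of some $\mu_i$.

Let $P_E$, $P_O$ and $Q$ be the monic polynomials with root sets $E$, $O$ and $\{\mu_i\}$. Put $a_0=\sum_{e\in E}e-\sum_i\mu_i$. Partial fractions give
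\begin{equation}\label{eq:partial}
\frac{P_E(z)}{Q(z)}=z-a_0-\sum_i\frac{w^E_i}{z-\mu_i},\qquad
\frac{P_O(z)}{Q(z)}=z-a_0-\sum_i\frac{w^O_i}{z-\mu_i}.
\end{equation}
For a positive vector $w\in\R^{D-1}$, with square roots taken entrywise, define the arrowhead matrix
\[
A(w)=\begin{pmatrix}a_0&\sqrt w^{\,\top}\\ \sqrt w&\operatorname{diag}(\mu)\end{pmatrix}.
\]

\begin{lemma}\label{lem:weights}
Every $w_i^E$ and $w_i^O$ is at least $1/(3D)$. The matrices $A(w^E)$ and $A(w^O)$ have spectra $E$ and $O$.
\end{lemma}

\begin{proof}
Let $\nu_1<\dots<\nu_D$ list either set, so that $\nu_j\in\{b_j,b_j+1\}$. Taking residues in \eqref{eq:partial},
\[
w_i=(\mu_i-\nu_i)(\nu_D-\mu_i)\prod_{j<D,\ j\ne i}\frac{\mu_i-\nu_j}{\mu_i-\mu_j}.
\]
The first two factors and the factors with $j<i$ are at least $1$. For $j>i$ we have $\mu_j-\mu_i\ge3(j-i)$ and $\mu_j-\nu_j\le2$, so the factor is at least $1-\frac{2}{3(j-i)}$. Thus
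\[
w_i\ge\frac13\prod_{j=2}^D\Big(1-\frac1j\Big)=\frac1{3D}.
\]
The second claim follows from \eqref{eq:partial} and the Schur complement formula $\det(z-A(w))=Q(z)\big(z-a_0-\sum_iw_i/(z-\mu_i)\big)$.
\end{proof}

\subsection{Matching the moments}

\begin{lemma}\label{lem:moments}
Every real polynomial $p$ of degree at most $2N$ satisfies
\[
\Big|\sum_i(w_i^O-w_i^E)\,p(\mu_i)\Big|\le K^{-2r}\max_i|p(\mu_i)|.
\]
\end{lemma}

\begin{proof}
We first compare $\norm p$ with the values $p(\mu_i)$. Every angle in $[0,\pi]$ is within $\pi/(2L)$ of the angle of a node. By Bernstein's inequality, some node has $|p(t_l)|\ge(1-\pi/8)\norm p$. Markov's inequality gives $\norm{p'}\le\norm p/\Delta$, so moving from $t_l$ to a nearby $\mu_i$ costs at most $(W/\Delta)\norm p$. Therefore
\begin{equation}\label{eq:norming}
\norm p\le2\max_i|p(\mu_i)|.
\end{equation}

Let $\Gamma$ be the positively oriented curve of points at distance $\Delta$ from $[-\Lambda,\Lambda]$. Its length is $4\Lambda+2\pi\Delta\le2\pi\Lambda$. By \eqref{eq:partial},
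\begin{equation}\label{eq:contour}
\sum_i(w_i^O-w_i^E)\,p(\mu_i)=\frac1{2\pi i}\oint_\Gamma p(z)\,\frac{P_E(z)}{Q(z)}\Big(1-\frac{P_O(z)}{P_E(z)}\Big)\,dz .
\end{equation}
We bound the three factors on $\Gamma$.

Iterating Markov's inequality gives $\|p^{(j)}\|\le\Delta^{-j}\norm p$. Taylor expansion at the nearest point of the interval then yields $|p(z)|\le e\norm p$.

For the second factor, pair the $j$th root of $P_E$ with $\mu_j$ for each $j<D$. The two differ by at most $2$, so
\[
|P_E(z)/Q(z)|\le3\Lambda(1+2/\Delta)^D\le3e\Lambda.
\]

For the third factor, there are equally many even and odd sets $T$, so
\[
\frac{P_O(z)}{P_E(z)}=\prod_{l,T}\Big(1-\frac{\sigma_T}{z-\tilde t_l}\Big)^{-(-1)^{|T|}}
=\exp\Bigg(\sum_l\sum_{j\ge1}\frac{\sum_T(-1)^{|T|}\sigma_T^{\,j}}{j\,(z-\tilde t_l)^j}\Bigg).
\]
The terms with $j<r$ vanish by \eqref{eq:prouhet}. Since $W/\Delta\le K^{-9}$, the exponent has modulus at most $L2^r\sum_{j\ge r}K^{-9j}/j\le K^{1-9r}$. Hence $|1-P_O(z)/P_E(z)|\le2K^{1-9r}$.

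Together with \eqref{eq:norming}, these estimates bound \eqref{eq:contour} by
\[
12e^2\Lambda^2K^{1-9r}\max_i|p(\mu_i)|\le K^{28-9r}\max_i|p(\mu_i)|.
\]
Finally, $28-9r\le-2r$ because $r\ge4$.
\end{proof}

\begin{lemma}\label{lem:correct}
There are positive vectors $w^+,w^-\in\R^{D-1}$ such that $A(w^+)$ has spectrum $E$, every eigenvalue of $A(w^-)$ is within $K^{-r}$ of $O$, and
\begin{equation}\label{eq:exact}
\sum_i(w_i^+-w_i^-)\,p(\mu_i)=0\qquad\text{whenever }\deg p\le2N.
\end{equation}
\end{lemma}

\begin{proof}
The vectors $(p(\mu_i))_i$ with $\deg p\le2N$ form a subspace of $(\R^{D-1},\norm\cdot_\infty)$. By Lemma~\ref{lem:moments}, pairing with $w^E-w^O$ is a functional of norm at most $K^{-2r}$ on this subspace. By the Hahn--Banach theorem, it agrees there with pairing against some $\xi\in\R^{D-1}$ with $\norm\xi_1\le K^{-2r}$.

Set $w^+=w^E$ and $w^-=w^O+\xi$. Then \eqref{eq:exact} holds, and $w^-$ is positive by Lemma~\ref{lem:weights}. Since $(\sqrt a-\sqrt b)^2\le|a-b|$,
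\[
\|A(w^-)-A(w^O)\|=\big\|\sqrt{w^-}-\sqrt{w^O}\big\|_2\le\norm\xi_1^{1/2}\le K^{-r}.
\]
Weyl's inequality finishes the proof.
\end{proof}

\subsection{From matching moments to a ring}

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
Let $A^\pm=A(w^\pm)$ and $A_0=(A^++A^-)/2$. Let $u$ be the first coordinate vector, and put
\[
\zeta=\tfrac12\big(\sqrt{w^+}+\sqrt{w^-}\big),\qquad v=\Big(0,\ \tfrac12\big(\sqrt{w^+}-\sqrt{w^-}\big)\Big).
\]
Then $A^\pm=A_0\pm(uv^\top+vu^\top)$.

\medskip\noindent\textbf{The path.}
By induction on $j$, the Krylov space $\mathcal K_j=\spn\{u,A_0u,\dots,A_0^ju\}$ is spanned by $u$ and the vectors $(0,(p(\mu_i)\zeta_i)_i)$ with $\deg p<j$. The $\mu_i$ are distinct and the $\zeta_i$ are positive, so $\dim\mathcal K_j=j+1$ for $j<D$. The inner product of such a vector with $v$ is $\frac14\sum_i(w_i^+-w_i^-)p(\mu_i)$. Thus \eqref{eq:exact} gives $v\perp\mathcal K_{2N-1}$.

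Apply Gram--Schmidt to $u,A_0u,\dots,A_0^{2N-1}u$, obtaining $u_0=u,u_1,\dots,u_{2N-1}$. As $A_0$ is symmetric,
\begin{equation}\label{eq:three}
A_0u_j\in\spn\{u_{j-1},u_j,u_{j+1}\}\qquad(0\le j\le2N-2),
\end{equation}
where $u_{-1}=0$. Since $v$ is orthogonal to every $u_j$,
\begin{equation}\label{eq:ends}
A^\pm u_0=A_0u_0\pm v,\qquad A^\pm u_j=A_0u_j\quad(1\le j\le 2N-1).
\end{equation}

\medskip\noindent\textbf{Folding the path.}
Set $\phi_{2j-1}=u_{N-j}$ and $\phi_{2j}=u_{N+j-1}$ for $1\le j\le N$. By \eqref{eq:three} and \eqref{eq:ends},
\begin{equation}\label{eq:band}
A^+\phi_a\in\spn\{\phi_1,\dots,\phi_{a+2}\}
\end{equation}
for $a\le2N-2$. For $a=2N-1,\dots,D-2$ in turn, let $\phi_{a+2}$ be the normalized component of $A^+\phi_a$ orthogonal to $\phi_1,\dots,\phi_{a+1}$. If that component is zero, take any unit vector orthogonal to them. This gives an orthonormal basis in which \eqref{eq:band} holds for all $a\le D-2$.

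Let $h_{ab}=\langle\phi_a,A^+\phi_b\rangle$. By \eqref{eq:band} and symmetry, $h_{ab}=0$ for $|a-b|>2$. For $2\le a\le2N-1$, the vectors $\phi_a$ and $\phi_{a+1}$ are two of the $u_j$ whose indices differ by $a\ge2$, so $h_{a,a+1}=0$. Hence $h$ is a ring of length $N$, and $h^+$ has spectrum $E$.

\medskip\noindent\textbf{Changing the sign.}
Let $\mathcal U=\spn\{u_0,\dots,u_{N-1}\}$, and let $J$ act as $-1$ on $\mathcal U$ and as $+1$ on $\mathcal U^\perp$. Since $u\in\mathcal U$ and $v\in\mathcal U^\perp$, the matrices $A^+$ and $A^-$ have the same diagonal blocks for this decomposition. By \eqref{eq:three} and \eqref{eq:ends}, the block of $A^\pm$ that maps $\mathcal U$ to $\mathcal U^\perp$ is
\[
h_{12}\,u_Nu_{N-1}^\top\pm vu_0^\top .
\]
Conjugation by $J$ negates this block. So $JA^-J$ differs from $A^+$ only in the sign of the entry between $u_{N-1}=\phi_1$ and $u_N=\phi_2$. In other words, $h^-$ is the matrix of $JA^-J$.

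By Lemma~\ref{lem:correct}, the ring is $K^{-r}$-resonant and $\norm{h^\pm}\le\Lambda+1\le K^{13}$.
\end{proof}

\subsection{The precision is optimal}

For $r=\Theta(\log N)$, Theorem~\ref{thm:ring} gives polynomial size and norm, with error $N^{-\Theta(\log N)}$. No ring of polynomial size and norm does better.

\begin{proposition}\label{prop:barrier}
Let $h$ be an $\eps$-resonant ring of length $N$ and size $D<4^N$, with $\norm{h^\pm}\le B$ and $B\ge1$. Then $\eps\ge(DB)^{-O(\log D)}$.
\end{proposition}

\begin{proof}
Assume $\eps\le1$. Every cycle through the edge $\{1,2\}$ has length greater than $2N$. A closed walk of length at most $2N$ therefore uses that edge an even number of times, so $\tr p(h^+)=\tr p(h^-)$ whenever $\deg p\le2N$.

Let $q=\lfloor\log D\rfloor+2$ and $p(t)=\sum_{j<q}(-2)^j\binom tj$, which has degree at most $2N$. The $2$-adic binomial series for $(1-2)^t$ shows that $p(t)\equiv(-1)^t\pmod{2^q}$ for every integer $t$. Round the eigenvalues of $h^-$ to the nearest odd integers $o_1,\dots,o_D$. Then $\tr p(h^+)-\sum_ap(o_a)$ is an integer congruent to $2D$ modulo $2^q$. It is nonzero because $2D<2^q$. Hence
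\[
1\le\Big|\tr p(h^-)-\sum_ap(o_a)\Big|\le D\eps\max_{|t|\le B+1}|p'(t)|\le\eps\,(DB)^{O(\log D)}.\qedhere
\]
\end{proof}

\section{Hardness of learning effective Hamiltonians}

Theorem~\ref{thm:compile} is stated at time $\pi$, and multiplying a Hamiltonian by $\pi/\tau$ moves it to tick $\tau$. When $\tau$ is small we must first shrink the coefficients. We use three operations.

\begin{enumerate}[(S1)]
\item \emph{Projection.} Replace $H$ by $H\otimes\proj0^{\otimes b}$. This divides the Pauli coefficients by $2^b$, multiplies the number of terms by $2^b$, and adds $b$ to the locality. The evolution is that of $H$ if the new qubits are all zero, and the identity otherwise.

\item \emph{Sign modulation.} Replace $H$ by $H\otimes\mathrm{CZ}^{\otimes b}$, where $\mathrm{CZ}=\frac12(I+Z_1+Z_2-Z_1Z_2)$. This divides the moduli of the coefficients by $2^b$ and multiplies the number of terms by $4^b$. The new factor has eigenvalues $\pm1$. So if $e^{-i\pi H}$ is within $\eps$ of a Hermitian unitary $U$, the new evolution is within $\eps$ of $U\otimes I$. Amplifying by a function that has small Fourier coefficients and no small values is an idea from \cite{CLS25}.

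\item \emph{Mode spreading.} Let $H$ be quartic on $n_0\le n$ modes, and let $R=\lfloor n/n_0\rfloor$. Replace each $c_p$ by $R^{-1/2}$ times the sum of the annihilation operators in its own block of $R$ modes. This divides every coefficient by at least $R$. The new Hamiltonian is $\mathcal W(H\otimes I)\mathcal W^\dagger$, where $\mathcal W$ is induced by a fixed rotation of $\R^n$. Decomposing that rotation into adjacent Givens rotations writes $\mathcal W$ as $O(n^2)$ two-qubit gates.
\end{enumerate}

\subsection{Computational lower bounds: proof of Theorem~\ref{thm:crypto-informal}}

\begin{theorem}\label{thm:crypto}
Suppose that Assumption~\ref{ass:prf} holds, and fix $\delta\in(0,1)$. Consider any one of the following classes:
\begin{enumerate}[(i)]
\item $7$-local Hamiltonians on $n$ qubits with $\norm H\le1$, where $\tau\ge n^\delta$;
\item quartic Hamiltonians on $n$ modes with coefficients of modulus at most $1$, where $\tau\ge n^{-1+\delta}$;
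\item Hamiltonians with coefficients in $[-1,1]$ on a suitable known set of at most $M$ Paulis of weight $O(\log n)$, where $n^\delta\le M\le n^{1/\delta}$ and $\tau\ge M^{-1/2+\delta}$.
\end{enumerate}
There is a distribution on this class for which every learner of size $\poly(n)$ has
\[
\E\big[\Fid(\mathcal V,e^{-iH\tau})\big]=n^{-\omega(1)}.
\]
Under the strong form of the assumption, there is $c>0$ such that every learner of size $n^{c\log n}$ has expected fidelity at most $n^{-c\log n}$ for large $n$.
\end{theorem}

We first show that no short description approximates a truly random phase oracle.

\begin{lemma}\label{lem:random}
Let $U=\sum_{x\in\{0,1\}^\ell}\proj x\otimes V_x$, where the $V_x$ are independent random unitaries with $\norm{\E\ket{\Phi_{V_x}}}_2\le2^{-\ell/2}$. For any fixed density matrices $\rho_1,\dots,\rho_B$,
\[
\E\max_b\,\bra{\Phi_U}\rho_b\ket{\Phi_U}\le16\cdot2^{-\ell}\ln(6B).
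\]
\end{lemma}

\begin{proof}
After reordering registers, $\ket{\Phi_U}=2^{-\ell/2}\sum_x\ket{x,x}\ket{\Phi_{V_x}}$. Fix a unit vector $\psi$, and let $\psi_x$ be its component at $\ket{x,x}$. Then
\[
Y:=2^{\ell/2}\langle\psi|\Phi_U\rangle=\sum_x\langle\psi_x|\Phi_{V_x}\rangle
\]
is a sum of independent terms bounded by $\norm{\psi_x}_2$, and $\sum_x\norm{\psi_x}_2^2\le1$. Cauchy--Schwarz gives $|\E Y|\le1$. Hoeffding's inequality for the real and imaginary parts gives $\Pr[|Y-\E Y|\ge t]\le4e^{-t^2/4}$.

Integrating the tail yields $\E e^{|Y-\E Y|^2/8}\le5$, so $\E e^{|Y|^2/16}\le5e^{1/8}<6$. By convexity, $\E\exp(2^\ell\bra{\Phi_U}\rho\ket{\Phi_U}/16)\le6$ for every density matrix $\rho$. Sum this over the $\rho_b$ and apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crypto}]
Let $\lambda=\lfloor n^\gamma\rfloor$ for a small constant $\gamma>0$. Draw a key $s$, and put $f_j(x)=F_s(j,x)$ for $j=1,\dots,\ell$, with $j$ written in binary. Apply Theorem~\ref{thm:compile} with $d=O(\log\lambda)$ and $r=\lceil\log\lambda\rceil$. Then $\ell+1\le K\le\lambda^{O(1)}$. Choose $\gamma$ so that $4\pi K^{15}\le n^{\delta^2}$ for large $n$.

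\medskip\noindent\textbf{The instances.}
For (i), take $H_0=\sum_jH_{f_j}$, where the summands share the register $x$ and have separate registers $y_j$. They commute. So $H_0$ acts on at most $K^2$ qubits, has norm at most $K^{15}$, and $e^{-i\pi H_0}$ is within $\eps:=\pi K^{2-r}=n^{-\Omega(\log n)}$ of $U_{F_s}$, where
\[
U_F\ket{x,y_1,\dots,y_\ell}=(-1)^{\sum_jF(j,x)|y_j|}\ket{x,y_1,\dots,y_\ell}.
\]
Let $H=(\pi/\tau)H_0$, padded with idle qubits. Then $\norm H\le1$.

For (ii), the same $H_0$ is quartic with coefficients at most $2K^{13}$. Apply (S3), where $R\ge n/(2K^2)$, and multiply by $\pi/\tau$. The coefficients become at most $4\pi K^{15}/(n\tau)\le1$. In this case let $U_F$ denote the previous unitary conjugated by $\mathcal W$.

For (iii), start from $H'_{f_1}$, which is supported on a key-independent set of at most $K^3$ Paulis. Apply (S2) with $b=\lfloor\frac12\log(M/K^3)\rfloor$, multiply by $\pi/\tau$, and pad with idle qubits. There are at most $M$ terms, each of weight $O(\log n)$. The coefficients are at most $2\pi K^{15}/(\tau\sqrt M)\le1$. Here $U_F=\sum_x(-1)^{F(1,x)}\proj x\otimes I$.

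In each case $\|e^{-iH\tau}-U_{F_s}\|\le\eps$. Moreover, $U_F$ is its own inverse. Its controlled version can be implemented, to exponentially small error, with $\poly(n)$ gates and queries to $F$.

\medskip\noindent\textbf{The reduction.}
Given a learner of size $S$ and an oracle for $F$, run the following test. Execute the learner with $U_F$ in place of $e^{\pm iH\tau}$, obtaining a circuit $\mathcal V$. Apply $\mathcal V$ and then $U_F$ to one half of $\ket{\Phi_I}$. Accept if a measurement finds the state $\ket{\Phi_I}$. This test has size $\poly(n,S)$ and accepts with probability $\E\Fid(\mathcal V,U_F)$.

If $F=F_s$, this probability is within $O(S\eps)$ of the learner's expected fidelity on $H$.

If $F$ is uniformly random, Lemma~\ref{lem:random} applies. In case (i), $\E V_x$ projects onto the states in which every $|y_j|$ is even. This projector has relative rank $2^{-\ell}$, so $\norm{\E\ket{\Phi_{V_x}}}_2=2^{-\ell/2}$. Case (ii) differs by a fixed change of basis, and in case (iii) $\E V_x=0$. The learner has at most $2^{S+1}$ possible outputs, so the test accepts with probability $O(S2^{-\ell})$.

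Writing $\mathrm{Adv}$ for the advantage of the test, we conclude that
\[
\E\big[\Fid(\mathcal V,e^{-iH\tau})\big]\le\mathrm{Adv}+O\big(S\eps+S2^{-\ell}\big).
\]
For $S=\poly(n)$ every term is negligible. Under the strong assumption, for $S=n^{c\log n}$ with $c$ small enough, the sum is at most $n^{-c\log n}$.
\end{proof}

\subsection{Query lower bounds: proof of Theorem~\ref{thm:diamond-informal}}

\begin{theorem}\label{thm:diamond}
There is an absolute constant $C$ such that the following holds for every integer $\ell\ge2$. Learning in diamond distance from clocked access requires at least $2^{\ell/2}/6$ queries for each of these classes, with coefficients of modulus at most $1$:
\begin{enumerate}[(i)]
\item $k$-local Hamiltonians on $n$ qubits, if $k\ge7$, $C\ell^2+k\le n$ and $\ell^C\le2^k\tau$;
\item quartic Hamiltonians on $n$ modes, if $\ell^C\le n\min\{1,\tau\}$;
\item Hamiltonians on a suitable known set of at most $M$ Paulis on $n$ qubits, if $\ell+\log M\le n$ and $\ell^C\le M\min\{1,\tau\}$.
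\end{enumerate}
\end{theorem}

\begin{proof}
For $s\in\{0,1\}^\ell$, the indicator $f_s$ of $x=s$ has depth $\lceil\log\ell\rceil$. Apply Theorem~\ref{thm:compile} with $r=4$, so that $K=O(\ell^2)$.

For (i), apply (S1) to $H_{f_s}$ with $b=k-7$. For (ii), apply (S3) to $H_{f_s}$. For (iii), apply (S1) to $H'_{f_s}$ with $b=\lfloor\log(M/((\ell+1)K^2))\rfloor$. After multiplication by $\pi/\tau$, the coefficients are respectively
\[
O\big(\ell^{28}/(2^k\tau)\big),\qquad O\big(\ell^{28}/(n\tau)\big),\qquad O\big(\ell^{31}/(M\tau)\big).
\]
For large $C$, the resulting Hamiltonian $H_s$ fits on $n$ qubits or modes and lies in the stated class. So does $H=0$.

Let $\Pi_s$ project onto $x=s$, conjugated by $\mathcal W$ in case (ii). These projectors are mutually orthogonal. The unitary $e^{-iH_s\tau}$ commutes with $\Pi_s$ and is exactly the identity on its kernel. Hence
\[
\mathcal O_{H_s}-I=(\mathcal O_{H_s}-I)\Pi_s .
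\]
This unitary has the eigenvalue $1$ and an eigenvalue within $\pi K^{-3}$ of $-1$. It maps the equal superposition of two corresponding eigenvectors to a nearly orthogonal state, so its diamond distance from the identity exceeds $1$. No output is then correct for both $H_s$ and $0$.

Purify an algorithm that makes $m$ queries, and let $\psi_i$ be its state before query $i$ when $H=0$. Its final states on $H_s$ and on $0$ must be at Euclidean distance at least $1/3$. The hybrid argument of \cite{BBBV97} bounds this distance by $2\sum_{i=1}^m\norm{\Pi_s\psi_i}_2$. Summing over $s$ and using Cauchy--Schwarz gives $2^\ell/3\le2m\,2^{\ell/2}$.
\end{proof}

\subsection{Upper bounds for comparison}

The next two propositions use standard methods. They show that Theorem~\ref{thm:crypto} is a computational bound and that the exponent of $M$ in Theorem~\ref{thm:diamond} is sharp. In both, $H$ has $M$ known Pauli terms with coefficients in $[-1,1]$, and $\eps\in(0,1)$.

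\begin{proposition}\label{prop:statistical}
For every $\tau$, $O(\eps^{-2}M\log(2+M\tau/\eps))$ queries of one tick suffice to find, with probability $2/3$, a Hamiltonian whose evolution has fidelity at least $1-\eps$ with $e^{-iH\tau}$.
\end{proposition}

\begin{proof}
Take a grid of spacing at most $\eps/(4M\tau)$ in $[-1,1]^M$, with $B\le(2+8M\tau/\eps)^M$ points. Some grid Hamiltonian $\widehat H$ satisfies $\tau\|H-\widehat H\|\le\eps/4$, and so has fidelity at least $1-\eps/2$. Each query prepares one copy of $\ket{\Phi_{e^{-iH\tau}}}$. Classical shadows \cite{HKP20} estimate the fidelities of a state with $B$ known pure states, all to within $\eps/4$, from $O(\eps^{-2}\log B)$ copies. Output the grid point with the largest estimate.
\end{proof}

After rescaling, this also covers quartic Hamiltonians, which have $O(n^4)$ Pauli terms with polynomially bounded coefficients.

\begin{proposition}[cf.\ \cite{SMDWB24,Caro24}]\label{prop:nyquist}
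If $\tau\le1/(4M)$, clocked access suffices to estimate all $\alpha_P$ with $P\ne I$ to within $\eps$, in time $\poly(n,1/\tau,1/\eps)$. In particular, learning in diamond distance takes time $\poly(n,1/\tau)$.
\end{proposition}

\begin{proof}
Choose a Pauli $Q$ that anticommutes with $P$, and put $Q'=-iPQ$. The function
\[
g(t)=2^{-n}\tr\big(Q'e^{-iHt}Qe^{iHt}\big)
\]
satisfies $g'(0)=2\alpha_P$. One estimates $g(t)$ by preparing a random product eigenstate of $Q$, evolving it, and measuring $Q'$.

In an eigenbasis of $H$ we can write $g(t)=\sum_\omega a_\omega e^{i\omega t}$, with $\sum|a_\omega|\le1$ and $|\omega\tau|\le2M\tau\le1/2$. Let $g_j$ be the $j$th forward difference of $g$ at $0$ with step $\tau$. Then $|g_j|\le2^{-j}$, and the power series of the logarithm gives
\[
\tau g'(0)=\sum_{j\ge1}(-1)^{j+1}g_j/j.
\]
Truncating at $J=\lceil\log(1/(\tau\eps))\rceil$ costs at most $\tau\eps$. The truncated sum is a linear combination of $g(0),g(\tau),\dots,g(J\tau)$ with total weight at most $2^{J+1}$. Estimating these values to within $\tau\eps/2^{J+1}$ therefore suffices. Taking $\eps$ to be a small constant makes $\tau M\eps$ small, which gives the last claim.
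\end{proof}

Finally, $2^{-n}\operatorname{Re}\tr e^{-iH\tau}\ge1-M\tau^2/2$, so the identity has fidelity at least $1-M\tau^2$. The exponent $-1/2$ in Theorem~\ref{thm:crypto}(iii) is therefore optimal as well.

\end{document}
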